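\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\err}{\mathrm{err}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ia}{_{i\to a}}
\newcommand{\ib}{_{i\to b}}
\newcommand{\ja}{_{j\to a}}
\newcommand{\ai}{_{a\to i}}
\newcommand{\bi}{_{b\to i}}

\title[Separation of belief propagation from AMP]{Separation of belief propagation from the AMP equations for the low temperature $\ell_p$ minimisation problem, $p<1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

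\begin{document}

\begin{abstract}
We study belief propagation (BP) at inverse temperature $\beta$ for the minimisation of $\|x\|_p$ under the constraint $y=Ax$. Here $0<p<1$, $A$ is an $m\times N$ Gaussian matrix with $m/N\in(0,1)$ fixed, $y$ is independent of $A$ and has bounded i.i.d.\ entries with a regular density, and $\beta$ exceeds a constant.

We prove that the BP means and the approximate message passing (AMP) iterates are at distance of order one after $2\log N/\log\beta+\log_2\log N$ steps. With Gaussian initial messages they agree during the first $c\log N/\log\beta$ steps, so the separation time has exact order $\log N/\log\beta$ when $\beta\le N^{1/\log\log N}$. For $\beta\ge N$ the distance is much larger than $N^{-1/2}$ from the first step.
\end{abstract}

\maketitle

\section{Introduction}

This paper determines for how long the approximate message passing (AMP) equations can describe belief propagation (BP) in a non-convex problem. Donoho, Maleki and Montanari \cite{DMM} obtained AMP from BP by approximations made one step at a time. They pointed out, for $p=1$, that the errors could in principle build up along the iteration \cite[Sect.~III.E]{DMM}. Genovese and Piana \cite{GP} set up the derivation for all $\ell_p$ priors. They studied $p=2$, with a fixed number of steps and an error $N^{-1/2}$, as the first case of a general correspondence.

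We show that for $p<1$ such a correspondence can be uniform neither in time nor in the temperature. At a large fixed inverse temperature $\beta$ it lasts for order $\log N/\log\beta$ steps and then fails by an amount of order one. If $\beta\ge N$, which includes taking $\beta$ large first in order to solve the minimisation problem, it fails within about $\log_2\log N$ steps.

The earlier rigorous comparisons are positive results for a fixed number of steps. Apart from \cite{GP}, they concern iterations with finite-dimensional messages \cite{BLM,CT,JP}. The results for growing times in \cite{RV,LW,BHX} compare AMP with Gaussian approximations of itself, and not with BP. The AMP equations for $p<1$ were studied at fixed times in \cite{Z}. On the heuristic side, Kabashima \cite{K} related a microscopic instability of message passing to the de Almeida--Thouless condition. The square-root growth of perturbations in networks of threshold units is also familiar in physics, see e.g.\ \cite{VS}. We prove both forms of instability for AMP and combine them with an exact symmetry of BP. We know of no earlier proof that the two iterations separate for i.i.d.\ Gaussian matrices.

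\subsection{Set up}
Fix $p\in(0,1)$, $\delta=m/N\in(0,1)$ and $\tau_0>0$. The matrix $A\in\R^{m\times N}$ has independent $\mathcal N(0,1/m)$ entries. The entries of $y\in\R^m$ are i.i.d.\ and independent of $A$. Their density is $\varrho^2$, for a fixed Lipschitz function $\varrho:\R\to\R$ vanishing outside $[-1,1]$. An example is the density $\cos^2(\pi s/2)$ on $[-1,1]$. These data satisfy the assumptions made on $A$ and $y$ in \cite{GP}. We put $\sigma_y^2=\EE y_1^2$.

The BP equations are
\begin{equation}\label{BP}
\hat\nu^t\ai(s)=f^t\ai(y_a-A_{ai}s),\qquad
\nu^{t+1}\ia(s)\simeq e^{-\beta|s|^p}\prod_{b\ne a}\hat\nu^t\bi(s).
\end{equation}
Here $f^t\ai$ is the density of $\sum_{j\ne i}A_{aj}\xi_j$ for independent $\xi_j\sim\nu^t\ja$, and $\simeq$ means proportionality. The $\nu^0\ia$ are deterministic, positive and bounded probability densities. We write $x^t\ia$ and $v^t\ia$ for the mean and the variance of $\nu^t\ia$. By \emph{Gaussian initialisation} we mean $\nu^0\ia=\mathcal N(0,\delta\tau_0/\beta)$.

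Let $\eta(h;\tau)$ be the mean of the probability density
\begin{equation}\label{Q}
Q_h(s)\simeq e^{-\beta\Phi(s)},\qquad \Phi(s)=|s|^p+\frac{(s-h)^2}{2\tau}.
\end{equation}
With $\eta_t=\eta(\cdot\,;\tau_t)$ acting entrywise, $X^0=0$ and $z^0=y$, the AMP equations are
\begin{equation}\label{AMP}
\begin{aligned}
h^t&=X^t+A^\top z^t,& X^{t+1}&=\eta_t(h^t),\\
z^{t+1}&=y-AX^{t+1}+b_{t+1}z^t,&\qquad \tau_{t+1}&=b_{t+1}\tau_t.
\end{aligned}
\end{equation}
Unless stated otherwise the coefficients are deterministic, as in \cite{GP}. They are given by the state evolution
\begin{equation}\label{SE}
b_{t+1}=\delta^{-1}\EE\,\eta_t'(\sigma_tZ),\qquad
\sigma_{t+1}^2=\sigma_y^2+\delta^{-1}\EE\,\eta_t(\sigma_tZ)^2,\qquad\sigma_0=\sigma_y,
\end{equation}
with $Z\sim\mathcal N(0,1)$. We call \emph{empirical AMP} the version of \cite{DMM}, in which $b_{t+1}=m^{-1}\sum_i\eta_t'(h_i^t)$.

\subsection{Main results}
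We compare the two iterations through
\[
\err_t=\Big(\frac1{mN}\sum_{a,i}(x^t\ia-X_i^t)^2\Big)^{1/2}.
\]
A lower bound on $\err_t$ also bounds from below the maximum over $(i,a)$, which is the quantity considered in \cite{GP}. The constants below depend only on $p,\delta,\tau_0,\varrho$. In particular, $\beta$ may depend on $N$.

\begin{theorem}\label{th:lower}
In the setting above there are $\beta_0,N_0,c>0$ such that the following holds for $N\ge N_0$ and $\beta\ge\beta_0$. Put
\[
t_0=\max\Big(0,\Big\lceil\frac{2\log N}{\log\beta}\Big\rceil-2\Big),\qquad
T_*=\frac{2\log N}{\log\beta}+\log_2\log N.
\]
Then $T_*\le\frac c2\log N$, and with probability at least $1-N^{-1/30}$
\begin{equation}\label{lower}
\err_t\ge c\,N^{-\frac45\,2^{t_0-t}}\qquad\text{for all }\ \max(t_0,1)\le t\le c\log N.
\end{equation}
In particular, $\err_t\ge c/3$ for all $T_*\le t\le c\log N$. If $\beta_0\le\beta\le N^{1/8}$, the same holds for the empirical AMP.
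\end{theorem}
\begin{proof}
This follows from Proposition \ref{prop:lower} and Lemma \ref{lem:eps}.
\end{proof}

For $\beta\ge N$ we have $t_0=0$, so the successive errors are at least of order $N^{-2/5},N^{-1/5},N^{-1/10},\dots$ The next theorem shows that \eqref{AMP} is nevertheless the right approximation of \eqref{BP} for short times.

\begin{theorem}\label{th:upper}
Consider the Gaussian initialisation and the coefficients \eqref{SE}. There are $c',C>0$ such that for $N$ large and $\beta\ge\beta_0$, with probability at least $1-N^{-1}$,
\[
\err_t\le\frac{\beta^{Ct}(\log N)^C}{\sqrt N}\le N^{-1/4}\qquad\text{for all }\ 1\le t\le c'\frac{\log N}{\log\beta}.
\]
\end{theorem}

The proof is in Section \ref{sec:upper}. The two theorems give at once the order of the separation time.

\begin{corollary}
Under the assumptions of Theorem \ref{th:upper}, let $\beta_0\le\beta\le N^{1/\log\log N}$. With probability tending to one,
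\[
c'\frac{\log N}{\log\beta}\le\min\{t:\err_t\ge c/3\}\le4\frac{\log N}{\log\beta}.
\]
\end{corollary}

We do not prove that the time $\log_2\log N$ is attained when $\beta\ge N$. Theorem \ref{th:lower} also says nothing about $p\ge1$, or about variants of AMP which first normalise the rows of $A$.

\begin{remark}
The Onsager term in \eqref{AMP} is that of \cite{DMM}. For $p=2$ and stationary variance one has $\eta_t(h)=\delta h$ and $b_t=1$, and \eqref{AMP} reads
\[
X^{t+1}=X^t+\delta A^\top(y-AX^t)+\delta(X^t-X^{t-1}).
\]
The last term is absent from the recursion stated in \cite[Theorem 1.1]{GP}, but it cannot be dropped. The message passing equations of that paper give $x^1_{j\to b}=X_j^1-\delta A_{bj}y_b$. Since $\sum_jA_{bj}^2\approx1/\delta$, a second step gives $X^1+\delta A^\top(y-AX^1)+\delta X^1$ to leading order. We use no result of \cite{GP}.
\end{remark}

\subsection{Overview of the proof}
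The lower bound needs no estimate on the BP densities. BP depends only on the hyperplanes $\{(Ax)_a=y_a\}$, so it does not change when each equation is multiplied by a constant. We multiply the equations by random constants $1+O(N^{-4/5})$, which almost preserves the law of the data. If BP were close to AMP, the AMP trajectories for two independent rescalings would therefore be close to each other.

We show that they are not. The quantity to follow is the distance of a new iterate from the span of all the vectors already multiplied by $A$. If this distance is $\iota\sqrt m$, the next product contains a fresh Gaussian vector of amplitude $\iota$. For $p<1$ the function $\eta$ rises by a constant over an interval of length $1/\beta$. It turns the amplitude $\iota$ into $c\min(\sqrt\beta\,\iota,\sqrt\iota)$. The two branches give the two terms of $T_*$.

This argument requires that enough entries of $h^t$ lie near the steep part of $\eta$ up to time $T_*$. A Lipschitz estimate would lose a factor $\beta$ per step and expire too early. Instead we apply the same growth estimate to a single trajectory, and find that its fresh Gaussian component always has amplitude of order one. This component smooths $\eta$, and the loss per step becomes independent of $\beta$.

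\subsection{Outline of the paper}
Section \ref{sec:eta} treats $\eta$ and the recursion \eqref{SE}. Section \ref{sec:step} contains the growth estimate. It is applied to one trajectory in Section \ref{sec:AMP} and to two in Section \ref{sec:two}. Section \ref{sec:upper} proves Theorem \ref{th:upper}. The appendices contain a local limit theorem and two concentration estimates.

\subsection{Notations}
We write $\ell=\log N$ and take $N$ large. The constants $c,C$ may change from line to line and never depend on $N,\beta,t$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(N^{-k})$ for every $k$, uniformly in $\beta$. Polynomially many such events are intersected without comment. When we use an estimate conditionally on the past, we do so on the event that its hypotheses hold.

The symbol $\|\cdot\|$ denotes the Euclidean or the operator norm, and $O(\cdot)$ refers to it for vectors and matrices. We write $P_\cV^\perp$ for the projection onto $\cV^\perp$, and $\phi_S$ for the density of $\mathcal N(0,S)$.

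\section{The denoiser and the state evolution}\label{sec:eta}

Differentiating \eqref{Q} gives $\eta'=(\beta/\tau)\Var Q_h$. Likewise, $\eta''$ is $(\beta/\tau)^2$ times the third central moment of $Q_h$.

\begin{lemma}\label{lem:eta}
Let $\tau$ range in a compact subset of $(0,\infty)$ and let $\beta$ be large enough.
\begin{itemize}
\item[i)] $Q_h\le C\beta^{1/p}$, and $Q_h(s)\le e^{-c(s-h)^2}$ for $|s-h|\ge C$. Hence
\[
|\eta(h)-h|\le C,\qquad0<\eta'\le C\beta,\qquad|\eta''|\le C\beta^2.
\]
\item[ii)] There is $\theta=\theta(\beta,\tau)$ with $|\theta|\le C$ such that, for all $K\ge1$ and $\iota>0$,
\[
\Var\eta(\mu+\iota Z)\ge c_K\min(1,\beta\iota)^2\qquad\text{if }|\mu-\theta|\le K\max(\iota,1/\beta).
\]
\end{itemize}
\end{lemma}
\begin{proof}
i) We have $|\Phi(h+r)-\Phi(h)-r^2/2\tau|\le|r|^p$. Bounding the normalisation from below by the integral over $|r|\le1$ gives the tail bound. A minimiser $s_*$ of $\Phi$ satisfies $|s_*-h|\le C$, so $\Phi(s)-\Phi(s_*)\le C|s-s_*|^p$ for $|s-s_*|\le1$. Therefore
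\begin{equation}\label{laplace}
Q_h(s)\le C\beta^{1/p}e^{-\beta(\Phi(s)-\min\Phi)}.
\end{equation}

ii) Let $s_0=(\tau p(1-p))^{1/(2-p)}$. Since $\Phi''<0$ on $(0,s_0)$, no minimiser lies there. Define $\theta$ by $\eta(\theta)=s_0/2$, so that $|\theta|\le C$. By compactness, for $h=\theta$ we have $\Phi-\min\Phi\ge c$ on $[s_0/4,3s_0/4]$. By \eqref{laplace} this interval has $Q_\theta$-mass at most $1/2$, whence $\Var Q_\theta\ge c$.

If $|h-\theta|\le(K+1)/\beta$, then $Q_\theta$ is an exponential tilt of $Q_h$ with parameter $O_K(1)$. By i) and the Cauchy--Schwarz inequality,
\[
c\le\int(s-\eta(h))^2Q_\theta\le C_K\int(s-\eta(h))^2e^{C_K|s-h|}Q_h\le C_K(\Var Q_h)^{1/2}.
\]
So $\eta'(h)\ge c_K\beta$ for these $h$. It follows that $\eta$ increases by at least $c_K\min(1,\beta\iota)$ between $\mu-(K+1)\iota$ and $\mu+(K+1)\iota$. Since $\eta$ is monotone, this gives the variance bound.
\end{proof}

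Let $\mathcal S_\beta$ be the map $(\sigma_t,\tau_t)\mapsto(\sigma_{t+1},\tau_{t+1})$ of $(0,\infty)^2$ defined by \eqref{AMP} and \eqref{SE}. We only need its orbits to stay in a compact set.

\begin{lemma}\label{lem:orbit}
There are a compact set $\mathcal K\subset(0,\infty)^2$ and $c>0$ with the following property for all large $\beta$. Every finite sequence which starts within $c$ of $(\sigma_y,\tau_0)$, and whose terms are each within $c$ of the $\mathcal S_\beta$-image of the previous one, stays in $\mathcal K$.
\end{lemma}
\begin{proof}
Let $\pi_\alpha(z)$ minimise $|s|^p+(s-z)^2/2\alpha$. It is monotone in $z$, and unique for all but countably many $z$. Put $a(\alpha)=\EE Z\pi_\alpha(Z)$ and $q(\alpha)=\EE\pi_\alpha(Z)^2$. We use $\EE\eta'(\sigma Z)=\EE Z\eta(\sigma Z)/\sigma$, the bound \eqref{laplace} and dominated convergence. They show that $\mathcal S_\beta$ converges locally uniformly to the continuous map $\mathcal S_\infty$ given by
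\[
\sigma_+^2=\sigma_y^2+\sigma^2q(\alpha)/\delta,\qquad\tau_+=\tau a(\alpha)/\delta,\qquad\text{where }\alpha=\tau\sigma^{p-2}.
\]
If $s=\pi_\alpha(z)>0$, then $z=s+\alpha ps^{p-1}$, and comparison with $0$ gives $\alpha s^{p-1}\le z$. Thus $(1-p)z\le s<z$, and $0<(1-p)a\le q<a<1$. Both $a$ and $q$ tend to $1$ as $\alpha\to0$. They decay faster than any power as $\alpha\to\infty$, because $\pi_\alpha(z)=0$ for $|z|\le c\alpha^{1/(2-p)}$.

We claim that every orbit of $\mathcal S_\infty$ enters a fixed compact set $\mathcal K_0$. We have
\[
\alpha_+=\alpha\,\frac a\delta\Big(\frac{\sigma_y^2}{\sigma^2}+\frac q\delta\Big)^{p/2-1}\le C\alpha a^{p/2}\le C.
\]
So after one step $\sigma\ge\sigma_y$ and $\alpha\le C$. From then on $\tau_+\ge c\tau$ and $\alpha_+\ge c\alpha$. If $\tau$ is small, so is $\alpha$, and $\tau_+/\tau$ is close to $1/\delta>1$. Hence eventually $\tau\ge c$. If now $\alpha$ is small, then $\sigma$ is large and $\alpha_+/\alpha$ is close to $\delta^{-p/2}>1$. Hence eventually $\alpha\ge c$, and so $q/a\le1-c$. Finally, the identity
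\[
\frac{\sigma_+^2}{\tau_+}=\frac{\sigma_y^2}{\tau_+}+\frac qa\,\frac{\sigma^2}{\tau}
\]
shows that eventually $\sigma^2/\tau\le C$. Then $\sigma^p=\alpha\sigma^2/\tau\le C$ and $\tau\le C$, as claimed.

Let $\mathcal B$ be a compact neighbourhood of $\mathcal K_0\cup\{(\sigma_y,\tau_0)\}$. Each point of $\mathcal B$ is mapped into the interior of $\mathcal B$ by some $\mathcal S_\infty^n$ with $n\ge1$. By continuity, all sufficiently accurate approximate orbits starting near that point are in $\mathcal B$ at time $n$, and remain in a compact set meanwhile. A finite cover of $\mathcal B$ concludes the proof.
\end{proof}

From now on Lemma \ref{lem:eta} is used with $\tau$ in the projection $\mathcal T$ of $\mathcal K$ on the second coordinate. We write $\theta_t=\theta(\beta,\tau_t)$.

\section{One step of the AMP iteration}\label{sec:step}

We use the conditioning method of \cite{B,BM}. Suppose that products $A^\top u$ and $Av$ are computed one after the other. Each vector is a function of the previous results and of randomness independent of $A$. Let $\cU$ and $\cV$ be the spans of the vectors $u$ and $v$ used so far. The results determine $A-P_\cU^\perp AP_\cV^\perp$. Given them, $P_\cU^\perp AP_\cV^\perp$ has the same law as with $A$ replaced by an independent copy. So the next product has the form
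\begin{equation}\label{cond}
A^\top u=\text{known}+\frac{\dist(u,\cU)}{\sqrt m}P_\cV^\perp g,\qquad
Av=\text{known}+\frac{\dist(v,\cV)}{\sqrt m}P_\cU^\perp f.
\end{equation}
Here, on an enlarged probability space, $g\in\R^N$ and $f\in\R^m$ are standard Gaussian vectors independent of the past.

We say that $h\in\R^N$ is \emph{$(\kappa,\rho)$-spread at $\theta$} if
\[
\kappa N\min(r,1)\le\#\{i:|h_i-\theta|\le r\}\le Nr/\kappa\qquad\text{for all }r\ge\rho.
\]

\begin{proposition}\label{prop:growth}
Fix $\kappa\in(0,1)$. Let $\tau\in\mathcal T$, and let $\cU,\cV$ have dimension at most $\ell$. All objects other than $g,f$ are deterministic.
\begin{itemize}
\item[i)] Let $h=\mu+\iota P_\cV^\perp g$ with $N^{-9/10}\le\iota\le1/\kappa$. W.o.p.\ the following implication holds: if $h$ is $(\kappa,\iota)$-spread at $\theta$, then
\[
\dist(\eta(h),\cV)^2\ge c_\kappa N\min(\iota,\beta\iota^2).
\]
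\item[ii)] Let $w=w_0+dm^{-1/2}MP_\cU^\perp f$, where $d\ge0$ and $M$ is diagonal with $|M_{aa}|\ge1/2$. Then w.o.p.\ $\dist(w,\cU)\ge d/4$.
\end{itemize}
\end{proposition}
\begin{proof}
i) Put $\rho=\max(\iota,1/\beta)$ and $B=\min(1,\beta\iota)$, so that $\rho B^2=\min(\iota,\beta\iota^2)$. Let $n(r)$ and $n_0(r)$ count the entries of $h$ and of $\mu$ within $r$ of $\theta$. Lemma \ref{lem:block}, applied to indicator functions, gives w.o.p.\ for all integers $1\le k,K\le\ell+1$
\begin{align*}
n_0(k\rho)&\le4n((k+1)\rho)+\ell^C,\\
n(\rho)&\le2n_0(K\rho)+2\sum_{K\le j\le\ell}n_0((j+1)\rho)\,e^{-(j-1)^2/2}+\ell^C.
\end{align*}
Assume that $h$ is spread. Since $N\rho\ge N^{1/10}$, the first line gives $n_0(k\rho)\le C_\kappa kN\rho$. For $K=K(\kappa)$ large, the second then gives $n_0(K\rho)\ge c_\kappa N\rho$. By Lemma \ref{lem:eta} ii),
\begin{equation}\label{Sigma}
\Sigma:=\sum_i\Var\eta(\mu_i+\iota Z)\ge c_\kappa N\rho B^2\ge c_\kappa N^{1/10}B^2.
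\end{equation}

Let $\bar x_i=\EE\eta(\mu_i+\iota Z)$ and $\chi_i(x)=\eta(\mu_i+\iota x)-\bar x_i$. Lemma \ref{lem:eta} i) gives $|\chi_i(x)|\le C_\kappa B(1+|x|)$, and hence $\sum_i\EE\chi_i(Z)^4\le C_\kappa\ell^2B^2\Sigma+B^4$. By Lemma \ref{lem:block}, w.o.p.
\[
\|\eta(h)-\bar x\|^2\ge\Sigma-\ell^C(B\sqrt\Sigma+B^2),\qquad|\langle v,\eta(h)-\bar x\rangle|\le\ell^CB
\]
for every $v$ in a fixed orthonormal basis of $\cV+\R\bar x$. By \eqref{Sigma}, the squared distance of $\eta(h)$ from this space is at least $\Sigma/2$.

ii) We have $\dist(w,\cU)\ge\frac d{2\sqrt m}\dist\big(f,\ \cU+M^{-1}(\cU+\R w_0)\big)$. The last space has dimension at most $2\ell+1$, so w.o.p.\ the last distance exceeds $\sqrt m/2$.
\end{proof}

\section{Analysis of the AMP equations}\label{sec:AMP}

Here we control a single trajectory for $T=\lfloor c_0\ell\rfloor$ steps. The point is that the small constant $c_0\le1/4$ does not depend on $\beta$.

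\begin{proposition}\label{prop:SE}
For $\beta$ large enough the following holds w.o.p.\ for all $t\le T$.
\begin{itemize}
\item[i)] $\tau_t\in\mathcal T$, the vectors $X^t,z^t,h^t$ have norm at most $C\sqrt N$, and $h^t$ is $(c,N^{-9/10})$-spread at $\theta_t$.
\item[ii)] The entries of $X^t,z^t,h^t$ are bounded by $C^t\ell^C$, and
\[
\Big|\frac1N\sum_i\eta_t'(h_i^t)-\EE\eta_t'(\sigma_tZ)\Big|\le\frac{\beta C^t\ell^C}{\sqrt N}.
\]
\end{itemize}
Part i) also holds for the empirical AMP if $\beta\le N^{1/8}$.
\end{proposition}

\begin{proof}
\emph{Gaussian representation.} We start from a decomposition of the kind used in \cite{LW}. Condition on $y$, which w.o.p.\ satisfies $\|y\|^2/m=\sigma_y^2+O(\ell/\sqrt N)$. Let $u_0,\dots,u_{T+1}$ and $v_1,\dots,v_{T+1}$ be the Gram--Schmidt vectors of $z^0,z^1,\dots$ and of $X^1,X^2,\dots$, completed arbitrarily in case of degeneracy. Let $\cU_k,\cV_k$ be their spans up to index $k$.

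The iteration can be run by computing $A^\top u_0,Av_1,A^\top u_1,\dots$ Let $g_0,f_1,g_1,\dots$ be the corresponding independent Gaussian vectors in \eqref{cond}. Then
\[
\sqrt mA^\top u_k=P^\perp_{\cV_k}g_k+\sum_{j\le k}\langle f_j,u_k\rangle v_j,\qquad
\sqrt mAv_j=P^\perp_{\cU_{j-1}}f_j+\sum_{k<j}\langle g_k,v_j\rangle u_k.
\]
The variables $\langle g_k,v_j\rangle$ for $j\le k$, and $\langle f_j,u_k\rangle$ for $j>k$, are standard Gaussian. Put
\[
G=m^{-1/2}\sum_kg_ku_k^\top,\qquad F=m^{-1/2}\sum_jf_jv_j^\top.
\]
Then w.o.p.\ $\|F\|+\|G\|\le C$ and $\|F^\top y\|\le\ell^C$. Moreover, for $u\in\cU_{T+1}$ and $v\in\cV_{T+1}$ of norm $O(\sqrt N)$,
\begin{equation}\label{FG}
\begin{aligned}
A^\top u&=Gu+F^\top u+O(\ell^C),&\qquad G^\top Gu&=u/\delta+O(\ell^C),\\
Av&=Fv+G^\top v+O(\ell^C),&F^\top Fv&=v+O(\ell^C).
\end{aligned}
\end{equation}

Define $\hat\sigma_t=\|z^t\|/\sqrt m$ and $\iota_t=\dist(z^t,\cU_{t-1})/\sqrt m$. For a large constant $C_0$, let
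\[
\Delta_t=\|z^t-y+FX^t\|+\sqrt N|\hat\sigma_t-\sigma_t|+\ell^{C_0}.
\]
We prove by induction that
\begin{equation}\label{ind}
\iota_t\ge\iota_*,\qquad\Delta_t\le C^{t+1}\ell^{C_0},\qquad\|X^t\|\le C\sqrt N,
\end{equation}
where $\iota_*\le\sigma_y/2$ is a constant chosen below. We choose $c_0$ last, so that the bound on $\Delta_t$ is at most $N^{1/9}$. The case $t=0$ is clear. Assume \eqref{ind} at time $t$, and recall that $(\sigma_t,\tau_t)\in\mathcal K$. By \eqref{FG},
\begin{equation}\label{hG}
h^t-Gz^t=X^t+F^\top(y-FX^t)+O(\Delta_t)=O(\Delta_t).
\end{equation}

\emph{Averages of bounded functions.} Let $\varphi$ be a measurable function, known before $g_t$ is drawn, with $|\varphi|\le C$. We claim that w.o.p.
\begin{equation}\label{avg}
\begin{aligned}
\sum_i\varphi(h_i^t)&=N\EE\varphi(\sigma_tZ)+O(\sqrt N\Delta_t),\\
G^\top\varphi(h^t)&=\frac{\EE Z\varphi(\sigma_tZ)}{\delta\sigma_t}\,z^t+O(\Delta_t).
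\end{aligned}
\end{equation}
Write $h^t=\mu+\iota_tP^\perp_{\cV_t}g_t$ with $\mu$ known. Put $a_k=\langle u_k,z^t\rangle/\sqrt m$ and $\bar g=\sum_{k<t}a_kg_k$. Then $a_t=\iota_t$ and $\sum_ka_k^2=\hat\sigma_t^2$, while $\mu=\bar g+O(\Delta_t)$ by \eqref{hG}. Since $\iota_t\ge\iota_*$, the functions
\[
\varphi_0(x)=\EE\varphi(x+\iota_tZ),\qquad\varphi_1(x)=\EE Z\varphi(x+\iota_tZ)
\]
are bounded and $C$-Lipschitz. By Lemma \ref{lem:block}, up to errors $O(\ell^C\sqrt N)$,
\[
\sum_i\varphi(h_i^t)\approx\sum_i\varphi_0(\mu_i),\qquad
\langle g_k,\varphi(h^t)\rangle\approx
\begin{cases}\langle g_k,\varphi_0(\mu)\rangle&k<t,\\ \sum_i\varphi_1(\mu_i)&k=t,\\0&k>t.\end{cases}
\]
Replacing $\mu$ by $\bar g$ changes the vector of right-hand sides by $O(\sqrt N\Delta_t)$ in norm, as $\|G\|\le C$. By Lemma \ref{lem:VC}, and again up to $O(\ell^C\sqrt N)$, they then equal $N\EE\varphi(\hat\sigma_tZ)$ and $Na_k\EE[Z\varphi(\hat\sigma_tZ)]/\hat\sigma_t$ respectively. These Gaussian expectations are $C$-Lipschitz in $\hat\sigma_t$, and \eqref{avg} follows.

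\emph{Propagation of the error.} Apply \eqref{avg} to $\varphi(x)=\eta_t(x)-x$ and to its square. Treating the linear part of $\eta_t$ by \eqref{FG} and \eqref{hG}, we get
\[
G^\top X^{t+1}=\delta^{-1}\EE\eta_t'(\sigma_tZ)\,z^t+O(\Delta_t),\qquad
\|X^{t+1}\|^2=N\EE\eta_t(\sigma_tZ)^2+O(\sqrt N\Delta_t).
\]
Consequently
\[
z^{t+1}-y+FX^{t+1}=b_{t+1}z^t-G^\top X^{t+1}+O(\ell^C)=O(\Delta_t).
\]
This also gives $\|z^{t+1}\|^2=\|y\|^2+\|X^{t+1}\|^2+O(\sqrt N\Delta_t)$. Hence $\Delta_{t+1}\le C\Delta_t$.

\emph{Propagation of the fresh component.} Apply \eqref{avg} to the indicators of $[\theta_t-r,\theta_t+r]$ for dyadic $r\in[\iota_*/2,1]$. For $N$ large, $h^t$ is then $(\kappa_0,\iota_*)$-spread at $\theta_t$, and $\iota_t\le\hat\sigma_t\le1/\kappa_0$. Here $\kappa_0$ depends only on $\mathcal K$ and on the bound on $\theta$, and not on $\iota_*$. Let $\beta\ge1/\iota_*$. The two parts of Proposition \ref{prop:growth} give
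\[
\iota_{t+1}^2\ge\frac{\dist(X^{t+1},\cV_t)^2}{16m}\ge\frac{c_{\kappa_0}}{16}\iota_t.
\]
Choosing $\iota_*\le c_{\kappa_0}/16$ closes the induction.

\emph{Conclusion.} Since $c\le\iota_t\le C$ and $\|\mu\|\le C\sqrt N$, for $r\le1$ we have
\[
cNr\le\sum_i\PP(|\mu_i+\iota_tZ-\theta_t|\le r)\le CNr.
\]
Lemma \ref{lem:block}, used for dyadic $r\ge N^{-9/10}/2$, gives i). W.o.p.\ all entries of the $g_k$ and $f_j$ are at most $\ell$ in modulus. So \eqref{ind} and \eqref{hG} give the entrywise bounds in ii). The last bound in ii) is \eqref{avg} with $\varphi=\eta_t'/\beta$.

\emph{The empirical AMP.} We run the same induction with $\sigma_t:=\hat\sigma_t$ and with $\beta\ell^{C_0}$ in place of $\ell^{C_0}$, so that $\Delta_t\le N^{1/4}$. Two points need checking. First, for $\varphi(x)=\eta_t(x)-x$ we have $\EE\eta_t'(x+\iota_tZ)=1+\varphi_1(x)/\iota_t$. Lemma \ref{lem:block} and the above evaluation of $\sum_i\varphi_1(\mu_i)$ give
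\[
b_{t+1}=\delta^{-1}\EE\eta_t'(\sigma_tZ)+O(\Delta_t/\sqrt N),
\]
which suffices for $\Delta_{t+1}\le C\Delta_t$. Second, we obtain $(\sigma_{t+1},\tau_{t+1})=\mathcal S_\beta(\sigma_t,\tau_t)+O(N^{-1/4})$. So this pair remains in $\mathcal K$ by Lemma \ref{lem:orbit}.
\end{proof}

\section{Two diverging sequences}\label{sec:two}

In this section we treat both versions of AMP, with $\beta\le N^{1/8}$ for the empirical one. For a small constant $c_1\le1$ define
\[
\varepsilon_0=c_1N^{-4/5},\qquad\varepsilon_{t+1}=c_1\min\big(\sqrt\beta\,\varepsilon_t,\sqrt{\varepsilon_t}\big).
\]

\begin{proposition}\label{prop:lower}
If $c_1$ is small enough and $\beta$ is large enough, then
\[
\PP(\err_t<\varepsilon_t/2)\le CN^{-1/20}\qquad\text{for }1\le t\le T.
\]
\end{proposition}

Theorem \ref{th:lower} follows by a union bound over $t$ and the next lemma. We take $c=\min(c_0,c_1^2/2)$, and then $\beta_0$ so large that $T_*\le\frac c2\log N$.

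\begin{lemma}\label{lem:eps}
If $c_1\sqrt\beta\ge\beta^{9/20}$, then $\varepsilon_t$ is nondecreasing, and $\varepsilon_t\ge c_1^2N^{-\frac45 2^{t_0-t}}$ for $t\ge t_0$.
\end{lemma}
\begin{proof}
By induction, $\varepsilon_t\le\varepsilon_{t+1}\le c_1^2$. While $\varepsilon_t<1/\beta$, it grows by a factor at least $\beta^{9/20}$ per step. Since $\varepsilon_0\ge N^{-9/10}$, we get $\varepsilon_{t_0}\ge1/\beta$. From then on $\varepsilon_{t+1}/c_1^2=(\varepsilon_t/c_1^2)^{1/2}$, starting from a value at least $N^{-4/5}$.
\end{proof}

Let $\epsilon=N^{-4/5}$. Let $D$ be diagonal with $D_{aa}=(1+\epsilon s_a)^{1/2}$, where the $s_a$ are independent uniform signs, independent of $(A,y)$.

\begin{lemma}\label{lem:inv}
The densities $\nu^t\ia$ are the same for the data $(A,y)$ and $(DA,Dy)$. The total variation distance between the laws of these data is at most $CN^{-1/10}$.
\end{lemma}
\begin{proof}
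The rescaling replaces $f^t\ai$ by $f^t\ai(\cdot/D_{aa})/D_{aa}$. So it multiplies $\hat\nu^t\ai$ by a constant, and the first claim follows by induction.

Given $D$, the square roots of the densities of $y_a$ and $D_{aa}y_a$ differ by $O(\epsilon)$ in $L^2$. Squared Hellinger distances are subadditive over products. So replacing $(DA,Dy)$ by $(DA,y)$ costs $O(\sqrt m\,\epsilon)$ in total variation. Next we use the identity $\int\phi_{1+x}\phi_{1+x'}/\phi_1=(1-xx')^{-1/2}$. It shows that the $\chi^2$ divergence of the law of $DA$ from that of $A$ equals
\[
\Big(\frac{(1-\epsilon^2)^{-N/2}+(1+\epsilon^2)^{-N/2}}2\Big)^m-1=O(N^3\epsilon^4)=O(N^{-1/5}).
\]
Its square root bounds the total variation distance.
\end{proof}

Write $X^t(D)$ for the AMP iterates with data $(DA,Dy)$, and let $D'$ be an independent copy of $D$.

\begin{lemma}\label{lem:pair}
With probability at least $1-CN^{-1/10}$,
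\[
\|X^t(D)-X^t(D')\|\ge\varepsilon_t\sqrt N\qquad\text{for all }1\le t\le T.
\]
\end{lemma}
\begin{proof}
Let $X^t,z^t,h^t$ refer to the run with $D'$, and put $w^t=D'z^t$. Then $w^0=D'^2y$ and
\[
h^t=X^t+A^\top w^t,\qquad w^{t+1}=D'^2(y-AX^{t+1})+b_{t+1}w^t.
\]
Thus both runs consist of products with the same matrix $A$. We first compute all the products of the run with $D$ up to time $T$, and then those of the run with $D'$. Let $\cU,\cV$ be the current spans, as in \eqref{cond}. Their dimensions never exceed $2T+2\le\ell$. During the second run, $\cV$ contains every $X^t(D)$ with $t\le T$.

By Lemma \ref{lem:inv}, the second run satisfies Proposition \ref{prop:SE} i) outside an event of probability $CN^{-1/10}$. We discard that event only at the end, so that it does not affect the conditioning.

Let $\iota_t=\dist(w^t,\cU)/\sqrt m$ just before $A^\top w^t$ is computed. We have $w^0=y+\epsilon(s_a'y_a)_a$, and the signs $s'$ are independent of the first run. The projection of $(s_a'y_a)_a$ onto $\cU+\R y$ has expected squared norm at most $\ell+1$, whereas w.o.p.\ $\|y\|^2\ge cN$. By the Markov inequality, $\iota_0\ge\varepsilon_0$ with probability at least $1-C\ell/N$.

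Suppose that $\iota_t\ge\varepsilon_t$, so that $\iota_t\ge N^{-9/10}$. By \eqref{cond}, $h^t=\mu+\iota_tP_\cV^\perp g$, where $\mu$ and $\tau_t$ are known. Outside the discarded event, $\tau_t\in\mathcal T$, $\iota_t\le C$ and $h^t$ is spread. So Proposition \ref{prop:growth} i) gives
\[
d:=\dist(X^{t+1},\cV)\ge c\sqrt N\min(\sqrt\beta\,\iota_t,\sqrt{\iota_t})\ge4\varepsilon_{t+1}\sqrt N
\]
if $c_1$ is small. Part ii), with $M=-D'^2$, gives $\iota_{t+1}\ge d/(4\sqrt m)\ge\varepsilon_{t+1}$. Since $\|X^{t+1}(D)-X^{t+1}(D')\|\ge d$, the lemma follows by induction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Let $q(A,y)$ be the probability over $D$ that $\err_t<\varepsilon_t/2$ for the data $(DA,Dy)$. The BP means do not depend on $D$. So if this happens for both $D$ and $D'$, the triangle inequality gives $\|X^t(D)-X^t(D')\|<\varepsilon_t\sqrt N$. Hence $\EE q^2\le CN^{-1/10}$ by Lemma \ref{lem:pair}. By Lemma \ref{lem:inv},
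\[
\PP(\err_t<\varepsilon_t/2)\le\EE q+CN^{-1/10}\le CN^{-1/20}.\qedhere
\]
\end{proof}

\section{Gaussian approximations for short times}\label{sec:upper}

We now take the Gaussian initialisation and the coefficients \eqref{SE}. Fix a horizon $1\le n\le c'\ell/\log\beta$ and put
\[
R=\beta^{C_1n}\ell^{C_1},\qquad V_t=\tau_t/\beta.
\]
We choose first $C_1$ large, then a small exponent $\gamma>0$, and last $c'$ small. In particular $n\le T$ and $R\le N^\gamma$. The exponents $C$ below do not depend on $\gamma$ or $c'$.

For the messages at time $t$ we set
\[
\hat z_a=y_a-\sum_jA_{aj}x^t\ja,\qquad S_a=\sum_jA_{aj}^2v^t\ja,\qquad d_i^2=\frac1m\sum_a(x^t\ia-X_i^t)^2,
\]
and
\[
E_t^2=R^2+\|d\|^2+\|\hat z-z^t\|^2+\sum_a(1+|z_a^t|)^2(S_a-V_t)^2.
\]
Thus $\err_t\le E_t/\sqrt N$. We call time $t$ \emph{regular} if each $\nu=\nu^t\ia$, with mean $x$, satisfies
\begin{equation}\label{R1}
\sup\nu\le R,\qquad\int|s-x|^3\nu\le R,\qquad\int_{|s-x|>N^{1/4}}|s-x|^3\nu\le e^{-N^{1/3}},
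\end{equation}
and if for all $i,a,b$
\begin{equation}\label{R2}
|x^t\ia-x^t\ib|\le1,\qquad V_t/2\le S_a\le2V_t.
\end{equation}

\begin{proposition}\label{prop:step}
On the event of Lemma \ref{lem:good} below, if $t<n$ is regular and $E_t\le N^\gamma$, then $t+1$ is regular and
\[
E_{t+1}\le\beta^CE_t+R^C.
\]
\end{proposition}

\begin{proof}[Proof of Theorem \ref{th:upper}]
On that event, time $0$ is regular and $E_0\le2R$. By induction, $E_t\le\beta^{Cn}R^C$ for $t\le n$, since this bound is at most $N^\gamma$ when $c'$ is small. Taking $t=n$ and a union bound over $n$ proves the theorem.
\end{proof}

\begin{lemma}\label{lem:good}
The following holds w.o.p. We have $\|A\|\le C$ and $\max|A_{ai}|\le\ell/\sqrt N$. In each row and each column of $A$, the sum of the squares is within $\ell/\sqrt N$ of its mean, the sum of the fourth powers is at most $C/N$, and half of the entries exceed $c/\sqrt N$ in modulus. For $t\le n$ we have $\|z^t\|\le C\sqrt N$, the entries of $X^t,z^t,h^t$ are bounded by $R$, and
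\begin{equation}\label{rowavg}
\max_a\Big|\sum_jA_{aj}^2V_t\eta_t'(h_j^t)-V_{t+1}\Big|\le R/\sqrt N.
\end{equation}
\end{lemma}
\begin{proof}
The statements on $A$ are standard, and in view of Proposition \ref{prop:SE} only \eqref{rowavg} remains. We use a leave-one-out argument, cf.\ \cite{BHX}. Let $\bar X^t,\bar z^t,\bar h^t$ be the iterates with row $a$ of $A$ replaced by zero. They are independent of that row. So w.o.p.\ $\|\bar X^t\|\le C^t\sqrt N$, $|(A\bar X^t)_a|\le C^t\ell$ and $|\bar z_a^t|\le C^{t+1}$.

The quantity $e_t=\|X^t-\bar X^t\|+\|z^t-\bar z^t\|$ therefore satisfies $e_0=0$ and $e_{t+1}\le C\beta(e_t+C^t\ell)$. Thus $\|h^t-\bar h^t\|\le(C\beta)^{t+1}\ell$. By the Bernstein inequality for $\bar h^t$ and the Cauchy--Schwarz inequality for the difference,
\[
\Big|\sum_j(A_{aj}^2-m^{-1})\eta_t'(h_j^t)\Big|\le\frac{C\beta\ell+C\beta^2\|h^t-\bar h^t\|}{\sqrt N}.
\]
Proposition \ref{prop:SE} ii) and \eqref{SE} now give \eqref{rowavg}.
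\end{proof}

In the rest of the section we assume the hypotheses of Proposition \ref{prop:step} and omit the index $t$. Put $W_a=R+|\hat z_a-z_a|$, so that $|\hat z_a|\le W_a\le2N^\gamma$.

\begin{lemma}\label{lem:factor}
There are numbers $\psi_a=\hat z_a/S_a+O(W_a^C/\sqrt N)$, not depending on $i$, with the following property. Put $r=s-x\ia$ and $u=\hat z_a-A_{ai}r$. For $|r|\le2\ell\sqrt N$ we have $\hat\nu\ai(s)\ge\frac12\phi_{S_a}(u)$ and
\begin{equation}\label{factor}
\log\hat\nu\ai(s)=\mathrm{const}+\psi_aA_{ai}r-\frac{A_{ai}^2r^2}{2S_a}+O\Big(\frac{W_a^C(1+r^2)}{N^{3/2}}\Big).
\end{equation}
For all $s$ we have $\hat\nu\ai(s)\le2\phi_{S_a}(\min(|u|,\ell))$.
\end{lemma}
\begin{proof}
The value $\hat\nu\ai(s)$ is the density of $\sum_{j\ne i}A_{aj}(\xi_j-x\ja)$ at $u$. Apply Lemma \ref{lem:LLT} with $W=W_a$ and $S=S_a$. Let $Y_j$ be the truncated variables and $f_i=e^{-\Psi_i}$ the density defined there. The additive error $e^{-N^{1/4}}$ is negligible compared with $\phi_S(3W)\ge e^{-CW^3}$. This gives the two inequalities.

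The function $f(x)=\EE f_i(x-A_{ai}Y_i)$ is the smoothed density of the full sum, so it does not depend on $i$. Define $\psi_a=-(\log f)'(\hat z_a)$. Then $\psi_a-\Psi_i'(\hat z_a)$ is a weighted average of
\[
\Psi_i'(\hat z_a-A_{ai}Y_i)-\Psi_i'(\hat z_a)=-A_{ai}Y_i/S+O(W^C|Y_i|/N).
\]
The weights are $f_i(\hat z_a-A_{ai}Y_i)/f_i(\hat z_a)=1+O(W^C|Y_i|/\sqrt N)$. Since $|\EE Y_i|\le2e^{-N^{1/3}}$, we get $\psi_a=\Psi_i'(\hat z_a)+O(W^C/N)$. Part ii) of Lemma \ref{lem:LLT} now gives the estimate on $\psi_a$. A second order Taylor expansion of $\Psi_i$ at $\hat z_a$ gives \eqref{factor}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:step}]
We write $E'$ for $\beta^CE_t+R^C$, where $C$ may increase finitely many times. We repeatedly use the following fact. If a vector $e$ with at most $N$ entries has $\|e\|\le E'$, then for bounded $k\ge2$ and $\gamma$ small
\begin{equation}\label{weights}
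\sum_j(R+|e_j|)^k\le C(NR^k+\|e\|^k)\le CNR^k.
\end{equation}

\emph{The effective field.} Lemma \ref{lem:factor} and \eqref{weights} give $\|\psi-z/V\|\le E'$. In particular $\|\psi\|\le C\beta\sqrt N$. Define
\[
\frac1{\hat V_i}=\sum_b\frac{A_{bi}^2}{S_b},\qquad
\hat h_i=X_i+\hat V_i(A^\top\psi)_i+\hat V_i\sum_b\frac{A_{bi}^2}{S_b}(x\ib-X_i).
\]
By the Cauchy--Schwarz inequality and $\sum_bA_{bi}^4\le C/N$, we have $|\hat V_i^{-1}-V^{-1}|\le E'/\sqrt N$, and the last sum is $O(\beta d_i)$. Since $h=X+A^\top z$, it follows that $\|\hat h-h\|\le E'$.

Put $L_i=R+d_i+|\hat h_i-h_i|$. By \eqref{R2}, both $|\hat h_i|$ and $|x\ib|$ are at most $2L_i$. Let $\nu_i\simeq e^{-\beta|s|^p}\prod_b\hat\nu\bi$, and call its mean and variance $x_i$ and $v_i$. Summing \eqref{factor} over the factors gives, for $|s|\le\ell\sqrt N$ and $r=s-\hat h_i$,
\begin{align}
\nu_i(s)&\simeq Q_{\hat h_i}(s)\exp\Big(O\Big(\frac{(E'+L_i^C)(1+r^2)}{\sqrt N}\Big)\Big),\label{core1}\\
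\nu^{t+1}\ia(s)&\simeq\nu_i(s)\exp\Big(-\psi_aA_{ai}r+O\Big(\frac{(L_iW_a)^C(1+r^2)}N\Big)\Big).\label{core2}
\end{align}

\emph{The far tails.} Let $|s|>\ell\sqrt N$. Since $\|\hat z\|\le C\sqrt N$, at least $m/4$ indices $b\ne a$ satisfy $|\hat z_b-A_{bi}(s-x\ib)|\ge c\ell$. At a point $|s'|\le1$ the same expression is at most $|\hat z_b|+1$ for every $b$. By the two inequalities of Lemma \ref{lem:factor},
\[
\prod_b\frac{\hat\nu\bi(s)}{\hat\nu\bi(s')}\le4^m\exp\big((C-c\ell^2)\beta N\big),
\]
with or without the factor $b=a$. Hence in this region $\nu_i$ and $\nu^{t+1}\ia$ are at most $e^{-N-|s|^p}$, which is negligible in what follows.

\emph{The new means and variances.} The exponents in \eqref{core1} and \eqref{core2} are $o(1)(1+r^2)$, uniformly in the indices. So Lemma \ref{lem:eta} i) gives \eqref{R1} at time $t+1$, and allows us to expand the exponentials under the integrals.

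From \eqref{core1}, $x_i$ and $v_i$ equal $\eta_t(\hat h_i)$ and $V\eta_t'(\hat h_i)$ up to $O((E'+L_i^C)/\sqrt N)$. The bounds on $\eta',\eta''$ and \eqref{weights} give
\begin{equation}\label{xv}
\|x-X^{t+1}\|+\|v-V\eta_t'(h)\|\le E'.
\end{equation}
From \eqref{core2},
\begin{equation}\label{cavity}
\begin{aligned}
x^{t+1}\ia&=x_i-\psi_aA_{ai}v_i+O\big((L_iW_a)^C/N\big),\\
v^{t+1}\ia&=v_i+O\big((L_iW_a)^C/\sqrt N\big).
\end{aligned}
\end{equation}
By \eqref{rowavg} and \eqref{xv}, $\sum_jA_{aj}^2v_j=V_{t+1}+O(E'/\sqrt N)$ for every $a$. Summing \eqref{cavity} along a row, we obtain
\begin{align*}
S_a^{t+1}&=V_{t+1}+O\big((E'+W_a^C)/\sqrt N\big),\\
\hat z_a^{t+1}&=y_a-(Ax)_a+V_{t+1}\psi_a+O\big((E'|\psi_a|+W_a^C)/\sqrt N\big).
\end{align*}
The first of these relations and \eqref{cavity} give \eqref{R2} at time $t+1$.

It remains to bound the terms of $E_{t+1}$. The bound $\|d^{t+1}\|\le E'$ follows from \eqref{weights}, \eqref{xv} and \eqref{cavity}. Comparing the last display with $z^{t+1}=y-AX^{t+1}+V_{t+1}z/V$ gives $\|\hat z^{t+1}-z^{t+1}\|\le E'$. Finally,
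\[
\sum_a(1+|z_a^{t+1}|)^2(S_a^{t+1}-V_{t+1})^2\le CE'^2+R^C.
\]
Here we used $\|z^{t+1}\|\le C\sqrt N$ for the part containing $E'$, and $|z_a^{t+1}|\le R$ for the part containing $W_a$.
\end{proof}

\appendix

\section{A local limit theorem}

The next lemma follows from the classical method of exponential tilting. We need it with polynomial dependence on the parameters.

\begin{lemma}\label{lem:LLT}
Let $\gamma$ be small, $\ell\le W\le2N^\gamma$ and $S\in[1/W,W]$. Consider at most $N$ independent centred variables $\xi_j$ whose densities satisfy \eqref{R1} with $W$ in place of $R$. Let $|a_j|\le W/\sqrt N$, with $|a_j|\ge1/(W\sqrt N)$ for at least $N/3$ indices, and assume $|\sum_ja_j^2\Var\xi_j-S|\le N^{-1/2}$.

Let $Y_j$ be $\xi_j$ conditioned on $|\xi_j|\le N^{1/4}$. Let $f$ be the density of $\sum_ja_jY_j+\varsigma Z$, where $\varsigma^2=e^{-N^{1/3}}$. Then:
\begin{itemize}
\item[i)] $f$ is uniformly within $e^{-N^{1/4}}$ of the density of $\sum_ja_j\xi_j$;
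\item[ii)] $\log(f/\phi_S)$ and its first two derivatives are $O(W^C/\sqrt N)$ on $[-3W,3W]$;
\item[iii)] $f(u)\le(1+o(1))\phi_S(\ell)$ for $|u|\ge\ell$.
\end{itemize}
\end{lemma}
\begin{proof}
We use two bounds on characteristic functions. The first is \cite[Ch.~V, Lemma 1]{P}. For a sum of independent centred variables with total variance one and sum of third absolute moments $L$, the characteristic function differs from $e^{-\omega^2/2}$ by at most $16L|\omega|^3e^{-\omega^2/3}$ when $|\omega|\le1/(4L)$.

Second, if the density and the variance of $Y$ are at most $B\ge1$, then
\begin{equation}\label{cf}
|\EE e^{i\omega Y}|\le1-cB^{-3}\min(1,\omega^2).
\end{equation}
Indeed, let $Y'$ be an independent copy of $Y$. Then $1-|\EE e^{i\omega Y}|^2=\EE(1-\cos\omega(Y-Y'))$, and $|Y-Y'|\le2\sqrt B$ with probability at least $1/2$. Within this range, the points $s$ with $\dist(\omega s,2\pi\mathbb Z)\le cB^{-3/2}\min(1,|\omega|)$ have measure at most $1/(4B)$. This proves \eqref{cf}.

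Write $\epsilon=W^C/\sqrt N$. Fix $|u|\le3W$ and put $\lambda=u/S$. Let $f_\lambda(x)=e^{\lambda x-\Lambda(\lambda)}f(x)$, where $\Lambda$ is the cumulant generating function. This is the density of the sum of the tilted summands. Since $|\lambda a_jY_j|\le1$, the tilted $Y_j$ have densities and third absolute moments at most $CW$. So $|\Lambda'''|\le\epsilon$ between $0$ and $\lambda$. Therefore $\Lambda(\lambda)=u^2/2S+O(\epsilon)$, and $f_\lambda$ has mean $u+O(\epsilon)$ and variance $S+O(\epsilon)$.

In the Fourier inversion formula for $f_\lambda$, we use the first bound for $|\omega|\le\omega_0:=\sqrt N/W^C$. For $|\omega|>\omega_0$, at least $N/3$ factors have modulus at most $1-W^{-C}$ by \eqref{cf}. We apply the Plancherel identity to two of them. The modulus of the product of the non-Gaussian factors then has integral at most $e^{-\sqrt N}$ over this region. Moreover $(1+\omega^2)e^{-\varsigma^2\omega^2/2}\le3\varsigma^{-2}$.

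Hence $f_\lambda$ and its first two derivatives are uniformly within $O(\epsilon)$ of those of $\phi_S(\cdot-u)$. Evaluating at $u$ gives ii). Taking $u=\pm\ell$, and using $e^{-\lambda x}\le e^{-\lambda u}$ for $x$ beyond $u$, gives iii).

For $\lambda=0$, the same splitting shows that removing $\varsigma Z$ changes the density by at most $\varsigma^2\omega_0^3+e^{-\sqrt N}$. We then undo the truncations one at a time. Each costs $e^{-N^{1/3}}$ in total variation, and the sum of the other terms has density at most $2W^2\sqrt N$. This proves i).
\end{proof}

\section{Tail estimates}

\begin{lemma}\label{lem:block}
Let $\dim\cV\le\ell$ and $\tilde g=P_\cV^\perp g$, with $g$ standard Gaussian in $\R^N$. Let $\varphi_i$ be measurable functions with $|\varphi_i(x)|\le B(1+x^2)$. Then w.o.p.
\[
\Big|\sum_i\big(\varphi_i(\tilde g_i)-\EE\varphi_i(Z)\big)\Big|\le\ell^C\Big(\Big(\sum_i\EE\varphi_i(Z)^2\Big)^{1/2}+B\Big).
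\]
\end{lemma}
\begin{proof}
Let $P$ be the projection onto $\cV$. At most $4\ell$ indices have $P_{ii}>1/4$, and w.o.p.\ they contribute at most $\ell^CB$. Split the other indices into at most $4\ell+1$ blocks $I$ with $\sum_{i\in I}P_{ii}\le1/2$.

The covariance of $(\tilde g_i)_{i\in I}$ is bounded by the identity, and its determinant is at least $1-\sum_{i\in I}P_{ii}\ge1/2$. So the density of this vector is at most $\sqrt2$ times the standard Gaussian density. It therefore suffices to prove the bound on each block for independent standard Gaussian variables. This is the Bernstein inequality, after truncation at $|Z|\le\ell$.
\end{proof}

\begin{lemma}\label{lem:VC}
Let $g_0,\dots,g_{t-1}$, with $t\le\ell$, be independent standard Gaussian vectors in $\R^N$. W.o.p.\ the following holds simultaneously for all $k<t$, all $a\in\R^t$ with $\|a\|\le C$, and all $C$-Lipschitz functions $\varphi$ with $|\varphi|\le C$. With $\bar g=\sum_ja_jg_j$, the sums $\sum_i\varphi(\bar g_i)$ and $\langle g_k,\varphi(\bar g)\rangle$ are within $\ell^C\sqrt N$ of their expectations, computed for fixed $a$ and $\varphi$.
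\end{lemma}
\begin{proof}
Intersections of two half-spaces of $\R^t$ cut at most $(2N)^{C\ell}$ subsets out of $2N$ points. By the Vapnik--Chervonenkis inequality \cite{VC}, the empirical measure of the $N$ points $(g_{0,i},\dots,g_{t-1,i})$ deviates by more than $x$ on some such set with probability at most $4(2N)^{C\ell}e^{-Nx^2/8}$. Take $x=\ell^2/\sqrt N$. Then, for all $a$ and $k$, the empirical distribution function of $(\bar g_i,g_{k,i})$ is within $x$ of the Gaussian one. W.o.p.\ all these pairs lie in $[-\ell^2,\ell^2]^2$, and the Gaussian mass outside this square is negligible. Integration by parts on the square gives the claim.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BHX} Z. Bao, Q. Han, X. Xu, \emph{A leave-one-out approach to approximate message passing}, Ann. Appl. Probab. 35 (2025).
\bibitem{BLM} M. Bayati, M. Lelarge, A. Montanari, \emph{Universality in polytope phase transitions and message passing algorithms}, Ann. Appl. Probab. 25 (2015), 753--822.
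\bibitem{BM} M. Bayati, A. Montanari, \emph{The dynamics of message passing on dense graphs, with applications to compressed sensing}, IEEE Trans. Inform. Theory 57 (2011), 764--785.
\bibitem{B} E. Bolthausen, \emph{An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model}, Comm. Math. Phys. 325 (2014), 333--366.
\bibitem{CT} W.-K. Chen, S. Tang, \emph{On convergence of the cavity and Bolthausen's TAP iterations to the local magnetization}, Comm. Math. Phys. 386 (2021), 1209--1242.
\bibitem{DMM} D. L. Donoho, A. Maleki, A. Montanari, \emph{Message passing algorithms for compressed sensing: I. Motivation and construction}, IEEE Information Theory Workshop (2010), arXiv:0911.4219.
\bibitem{GP} G. Genovese, A. Piana, \emph{Derivation of the AMP equations from belief propagation for the $\ell_2$ minimisation problem}, arXiv:2602.15191.
\bibitem{JP} C. Jones, L. Pesenti, \emph{Fourier analysis of iterative algorithms}, arXiv:2404.07881.
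\bibitem{K} Y. Kabashima, \emph{A CDMA multiuser detection algorithm on the basis of belief propagation}, J. Phys. A 36 (2003), 11111--11121.
\bibitem{LW} G. Li, Y. Wei, \emph{A non-asymptotic framework for approximate message passing in spiked models}, arXiv:2208.03313.
\bibitem{P} V. V. Petrov, \emph{Sums of independent random variables}, Springer, 1975.
\bibitem{RV} C. Rush, R. Venkataramanan, \emph{Finite sample analysis of approximate message passing algorithms}, IEEE Trans. Inform. Theory 64 (2018), 7264--7286.
\bibitem{VC} V. N. Vapnik, A. Ya. Chervonenkis, \emph{On the uniform convergence of relative frequencies of events to their probabilities}, Theory Probab. Appl. 16 (1971), 264--280.
\bibitem{VS} C. van Vreeswijk, H. Sompolinsky, \emph{Chaotic balanced state in a model of cortical circuits}, Neural Comput. 10 (1998), 1321--1371.
\bibitem{Z} L. Zheng, A. Maleki, H. Weng, X. Wang, T. Long, \emph{Does $\ell_p$-minimization outperform $\ell_1$-minimization?}, arXiv:1501.03704.
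\end{thebibliography}

\end{document}
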